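# Maximum and Minimum of the OWA Aggregation Problem with a Single Constraint and Bounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a single linear constraint with positive coefficients, the maximum and the minimum of an OWA operator on the nonnegative orthant are given by mirror-image formulas. We ask whether this symmetry survives when each of the $n$ variables has its own nonnegative lower and upper bound. The two exact problems remain equivalent, but their approximate versions differ. For arbitrary nonnegative weights, the maximum can be approximated within $1-\varepsilon$ in time $2^{O(1/\varepsilon^2)}$ times a polynomial. The minimum, with data given in binary, is NP-hard to approximate within any constant. It cannot be approximated in polynomial time within $2^{(\log n)^{1-\delta}}$, for any fixed $0<\delta<1$, unless NP has quasi-polynomial algorithms. Neither problem has a fully polynomial approximation scheme unless P = NP.

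**Keywords:** OWA operators · Constrained OWA aggregation · Approximation schemes · Hardness of approximation

## 1 Introduction

Ordered weighted averaging (OWA) operators go back to Yager [17], who also began the study of their optimization under linear constraints [18]. For a single constraint, an analytical maximizer was found in [4] when all coefficients equal one, and in [7] for arbitrary coefficients. Coroianu and Fullér [8] then obtained the minimizer by sorting the coefficients in the opposite order. They also tried to derive the minimum from a maximum problem through the substitution $x\mapsto 1-x$. The attempt introduced upper bounds on the variables, and they left such a derivation as an open problem.

This suggests allowing bounds from the start, since the resulting class of problems is closed under that substitution. Our question is whether maximizing and minimizing are equally hard in this class. For exact solutions they are. For solutions with a small relative error, we show that the maximum has an efficient approximation scheme (Theorem 2), while the minimum has no constant factor approximation unless P = NP (Theorem 4). In particular, unless P = NP, no polynomial procedure can approximate the minimum within a constant factor from maximizers computed to a fixed relative accuracy.

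The closest earlier results are exact solutions of special cases. Bounded variables were treated for $n=3$ in [6, 15]. Constraints whose coefficients can be sorted by one permutation were treated in [9]; this covers a bound common to all variables, but not individual bounds. Inapproximability is known for OWA objectives over combinatorial feasible sets and general polyhedra [2, 12]. Those reductions store the hard instance in many constraints or scenarios, whereas we have only one equation besides the bounds. We know of no earlier approximation scheme or inapproximability result for the present problem.

Some tools are borrowed. The approximation scheme uses the shifting idea of Hochbaum and Maass [11] and geometric rounding of the weights, as in ordered median problems [3]. The lower bound uses the classical link between intervals and network flows [16], and the network that Chakrabarty, Chekuri, Khanna and Korula [5] associate with Label Cover. Its new step is to represent such a network by one equation and one OWA operator.

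Section 2 fixes the notation and recalls the case without bounds. Sections 3 and 4 deal with the maximum and the minimum, respectively. Section 5 solves both problems in an example, and Section 6 lists what remains open.

## 2 Optimization of OWA Operators with Bounded Variables

Let $w_1,\dots,w_n\ge0$ have sum one, and let $y_k=y_k(x)$ be the $k$-th largest coordinate of $x$. Put
$$F(x)=\sum_{k=1}^n w_ky_k,\qquad W(k)=w_1+\dots+w_k,\qquad W(0)=0 .$$
Given $0\le l\le u$, positive coefficients $\alpha_1,\dots,\alpha_n$, and $\beta$ with $\alpha\cdot l\le\beta\le\alpha\cdot u$, let
$$Q=\{x: l\le x\le u\},\qquad P=\{x\in Q:\alpha\cdot x=\beta\}.$$
We study the problems
$$\max F(x)\ \text{ subject to } x\in P, \tag{1}$$
$$\min F(x)\ \text{ subject to } x\in P. \tag{2}$$
All data are rational and written in binary. An approximation algorithm must return a point of $P$.

The function $F$ is monotone and positively homogeneous. A point of $Q$ with $\alpha\cdot x\le\beta$ can be raised to a point of $P$, and one with $\alpha\cdot x\ge\beta$ can be lowered to a point of $P$. So we may use the constraint $\alpha\cdot x\le\beta$ in (1) and $\alpha\cdot x\ge\beta$ in (2). When the bounds play no role, both values are known.

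**Theorem 1 ([7, 8]).** *Suppose that $l=0$, $\beta=1$, $u_i=1/\alpha_i$ and $\alpha_1\le\dots\le\alpha_n$. Then*
$$\max_P F=\max_k\frac{W(k)}{\alpha_1+\dots+\alpha_k},\qquad \min_P F=\min_k\frac{W(k)}{\alpha_n+\dots+\alpha_{n-k+1}} .$$

In general, let $\overline F$ have the weights in reverse order, and let $c=\max_i u_i$. Then
$$F(x)=c-\overline F(c\mathbf 1-x), \tag{3}$$
and $c\mathbf 1-P$ is again a feasible set of our type. Hence (1) and (2) are equivalent as exact problems.

We will use two further facts. First, let $N_x(t)$ be the number of indices $i$ with $x_i\ge t$. Since $y_k\ge t$ exactly when $N_x(t)\ge k$, we have for $x\ge0$
$$F(x)=\int_0^\infty W(N_x(t))\,dt. \tag{4}$$
Second, $F$ is linear on each polytope $Q_\sigma=\{x\in Q:x_{\sigma_1}\ge\dots\ge x_{\sigma_n}\}$, where $\sigma$ is a permutation. Thus the optimal values of (1) and (2) have polynomial bit length. Every coordinate of a vertex of $Q_\sigma$ equals one of the bounds, so these vertices are integral when $l$ and $u$ are.

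**Lemma 1.** *Let $\infty\ge b_1\ge\dots\ge b_n\ge0$. Each of the following problems can be solved, or found infeasible, in polynomial time:*

*(i) minimize $\alpha\cdot x$ over $x\in Q$ with $y(x)\ge b$;*

*(ii) maximize $\alpha\cdot x$ over $x\in Q$ with $y(x)\le b$.*

*Proof.* We have $y(x)\ge b$ if and only if the variables can be matched with the ranks so that $x_i\ge b_k$ for each matched pair $(i,k)$. Thus (i) is an assignment problem in which $(i,k)$ is allowed when $b_k\le u_i$ and costs $\alpha_i\max(l_i,b_k)$. Likewise, in (ii) the pair is allowed when $l_i\le b_k$ and has profit $\alpha_i\min(u_i,b_k)$. ∎

## 3 Maximizing the Objective Function

Let $x^*$ solve (1), and write
$$\mathrm{OPT}=F(x^*),\qquad B=\beta-\alpha\cdot l,\qquad \mathrm{cost}(x)=\alpha\cdot(x-l).$$
The cases $B=0$ and $F(u)=0$ are trivial, so we exclude them. For $\lambda=B/\mathrm{cost}(u)$, the point $l+\lambda(u-l)$ lies in $P$ and is at least $\lambda u$. Therefore $V=\lambda F(u)$ satisfies $0<V\le\mathrm{OPT}$.

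Fix an integer $q\ge4$, and put $\varepsilon=1/q$ and $L=q^2$. Consider the levels $\tau_j=\varepsilon V(1+\varepsilon)^j$ for $0\le j\le J$, where $J\ge1$ is least with $\tau_J\ge\max_i u_i$. The number $J$ is polynomial in $q$ and the input length. Put $d_j=\tau_j-\tau_{j-1}$ and
$$G(x)=\sum_{j=1}^J d_jW(N_x(\tau_j)).$$
By (4), $G(x)\le F(x)\le\tau_1+(1+\varepsilon)G(x)$ on $Q$. Consequently,
$$G(x^*)\ge(1-2\varepsilon)\mathrm{OPT}. \tag{5}$$

A *block* is a set $I$ of at most $L$ consecutive indices in $\{1,\dots,J\}$. A *profile* on $I$ is a nonincreasing sequence $k=(k_j)_{j\in I}$ in $\{0,\dots,n\}$. Its value and price are
$$\mathrm{val}(k)=\sum_{j\in I}d_jW(k_j),$$
$$\mathrm{price}(k)=\min\{\mathrm{cost}(z):z\in Q,\ N_z(\tau_j)\ge k_j\text{ for all }j\in I\}.$$
The price is infinite if there is no such $z$, and it is monotone in $k$. Lemma 1(i), with $b_r=\max\{\tau_j:j\in I,\ k_j\ge r\}$ and $\max\emptyset=0$, computes the price and a point attaining it.

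We first show that a short list of profiles is enough on each block.

**Proposition 1.** *For each block $I$ one can list at most $(n+1)2^{3L+1}$ profiles, including the zero profile, with the following property. For every profile $k$ on $I$, some listed $k'\le k$ has $\mathrm{val}(k')\ge(1-2\varepsilon)\mathrm{val}(k)$.*

*Proof.* Take $A\in\{W(0),\dots,W(n)\}$. For $0\le p\le2L$, let $\kappa_p$ be the least integer with $W(\kappa_p)\ge A(1+\varepsilon)^{-p}$, and let $\kappa_{2L+1}=0$. List $(\kappa_{p_j})_{j\in I}$ for all nondecreasing sequences $(p_j)$ in $\{0,\dots,2L+1\}$. This gives at most $2^{3L+1}$ profiles for each $A$.

Given $k$, let $f=\min I$ and choose $A=W(k_f)$, so that $\mathrm{val}(k)\ge d_fA$. Let $p_j$ be the least $p\le 2L$ with $W(k_j)\ge A(1+\varepsilon)^{-p}$, or $2L+1$ if there is none. Then $k'_j=\kappa_{p_j}\le k_j$. If $p_j\le2L$, we also have $W(k'_j)\ge W(k_j)/(1+\varepsilon)$. The remaining indices contribute to $\mathrm{val}(k)$ at most
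$$A(1+\varepsilon)^{-2L}\sum_{j\in I}d_j\le q(1+\varepsilon)^{-L}d_fA\le\varepsilon\,\mathrm{val}(k),$$
because $(1+\varepsilon)^L\ge2^q\ge q^2$. Hence $\mathrm{val}(k')\ge\frac{1-\varepsilon}{1+\varepsilon}\mathrm{val}(k)\ge(1-2\varepsilon)\mathrm{val}(k)$. ∎

Different blocks share the same variables. The next result shows that we can nevertheless pay for each block separately. For $s\in\{0,\dots,L-1\}$, let $\mathcal I_s$ be the partition of $\{1,\dots,J\}$ obtained by cutting after each $j\equiv s\pmod L$. Let $k^I=(N_{x^*}(\tau_j))_{j\in I}$.

**Proposition 2.** *For some $s$ we have $\sum_{I\in\mathcal I_s}\mathrm{price}(k^I)\le(1+2\varepsilon)B$.*

*Proof.* Call $I$ active for $i$ if $\tau_{\min I}\le x_i^*$. In that case put $z_i^I=\max(l_i,\min(x_i^*,\tau_{\max I}))$, and otherwise put $z_i^I=l_i$. Then $z^I\in Q$ and $\mathrm{price}(k^I)\le\mathrm{cost}(z^I)$.

Fix $i$. On its last active block, this variable costs at most $\alpha_i(x_i^*-l_i)$. Every other active block ends at an index $j\equiv s\pmod L$ with $\tau_j\le x_i^*$. Since $l_i\ge0$, the cost on such a block is at most
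$$\alpha_i\max(\tau_j-l_i,0)\le\alpha_i(x_i^*-l_i)\,\frac{\tau_j}{x_i^*}.$$
The sum of $\tau_j/x_i^*$ over all $j$ with $\tau_j\le x_i^*$ is at most $(1+\varepsilon)/\varepsilon=q+1$. Each $j$ belongs to one residue class. Averaged over $s$, the total cost of variable $i$ is therefore at most
$$\Big(1+\frac{q+1}{L}\Big)\alpha_i(x_i^*-l_i)\le(1+2\varepsilon)\alpha_i(x_i^*-l_i).$$
Summing over $i$ proves the claim. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1)$, a point $x\in P$ with $F(x)\ge(1-\varepsilon)\max_PF$ can be found in time $2^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length.*

*Proof.* We keep the notation $\varepsilon=1/q$ and obtain the factor $1-7\varepsilon$, which suffices.

For each $s$, choose one listed profile on every block of $\mathcal I_s$, with total price at most $(1+2\varepsilon)B$ and total value as large as possible. This is a multiple-choice knapsack problem, so it can be solved within a factor $1-\varepsilon$ in time polynomial in its size and in $1/\varepsilon$ [13]. By (5) and Propositions 1 and 2, for the best $s$ we obtain total value at least $(1-\varepsilon)(1-2\varepsilon)^2\mathrm{OPT}$.

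Take points attaining the prices of the chosen profiles, and let $z\in Q$ be their coordinatewise maximum. Then $\mathrm{cost}(z)\le(1+2\varepsilon)B$. The point $z$ meets the requirements of every chosen profile, so $G(z)$ is at least their total value. Now set
$$x=l+\frac{z-l}{1+2\varepsilon}. \tag{6}$$
We have $x\in Q$, $\mathrm{cost}(x)\le B$ and $x\ge z/(1+2\varepsilon)$. Thus
$$F(x)\ge(1-\varepsilon)(1-2\varepsilon)^3\mathrm{OPT}\ge(1-7\varepsilon)\mathrm{OPT}.$$
Finally, raise $x$ to a point of $P$. In total we solve $L$ knapsack problems and at most $LJ(n+1)2^{3L+1}$ assignment problems. ∎

The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

**Theorem 3.** *Problems (1) and (2) are strongly NP-hard, even when all weights are positive. Neither has a fully polynomial approximation scheme unless P = NP.*

*Proof.* We reduce from Exact Cover by 3-Sets [10]. Let $S_1,\dots,S_m$ be three-element subsets of $\{1,\dots,3p\}$, and suppose that element $e$ lies in $g_e\ge1$ of them. Put $T=m+3p$. For each $e\in S_j$, introduce a variable $x_{je}\in[j,m+e]$. Let $\nu_t$ count those of these $3m$ variables that are at least $t$. Define
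$$A_t=3\mathbb Z\quad(1\le t\le m),\qquad A_{m+e}=\Big\{\sum_{e'\ge e}(g_{e'}-1)\Big\}\quad(1\le e\le 3p),$$
$$\Pi(x)=\sum_{j}\sum_{e\in S_j}(x_{je}-j)(m+e-x_{je})+\#\{1\le t\le T:\nu_t\notin A_t\}.$$

If $\Pi(x)=0$, each $x_{je}$ equals one of its bounds. At such a point, the conditions for $t>m$ say that for each $e$ exactly one $x_{je}$ is at its lower bound. They also give $\nu_{m+1}=3m-3p$. The conditions for $t\le m$ then say that for each $j$ either all three or none of the $x_{je}$ are at their lower bound. Hence $\Pi$ has a zero if and only if an exact cover exists.

Let $D=3m+1$ and $C=7mT$. For each $t=1,\dots,T$, add $D$ variables fixed at $t$, with coefficient $C$. Give $x_{je}$ the coefficient $C+j+m+e$. Let $\beta$ be the value of $\alpha\cdot x$ when all $x_{je}$ are at their upper bounds. Then enlarge the range of one variable fixed at $T$ to $[T,T+\beta]$, and call this variable $z$. There are $n=DT+D-1$ variables.

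Define $H(k)=Ck$ for $0\le k<D$. For $k=D(T-t+1)+\nu$, with $1\le t\le T$ and $0\le\nu<D$, define
$$H(k)=Ck+(2t-1)\nu-\mathbf 1[\nu\notin A_t].$$
The differences $H(k)-H(k-1)$ are positive integers, and the first equals $C$. Use them as the weights of $F_0=H(n)F$.

Let $x\in Q$ be integral. Then $N_x(t)=D(T-t+1)+\nu_t$ for $1\le t\le T$, and $N_x(t)\le1$ for $t>T$. Also $\sum_t(2t-1)\nu_t=\sum x_{je}^2$. So (4) gives
$$F_0(x)-\alpha\cdot x=-\Gamma-\Pi(x),\qquad \Gamma=\sum_{j}\sum_{e\in S_j}j(m+e).$$

The left side attains its maximum over $Q$ at an integral point. If there is no exact cover, we conclude that $\max_PF_0\le\beta-\Gamma-1$. If there is one, take a zero of $\Pi$ and adjust $z$ so that $\alpha\cdot x=\beta$. This does not change $F_0(x)-\alpha\cdot x$, since $z$ is a largest coordinate and its weight and coefficient both equal $C$. Hence $\max_PF_0=\beta-\Gamma$.

All the integers involved are polynomially bounded. This proves both assertions for (1), and (3) transfers them to (2). ∎

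## 4 Minimizing the Objective Function

We now show that (2) contains a network design problem. Consider a directed multigraph on $\{1,\dots,h\}$ with $m$ arcs $e=(a,b)$, all having $a<b$. Suppose that it contains $R\ge1$ arc-disjoint paths from $1$ to $h$. Give the inner vertices positive integer costs $c_2,\dots,c_{h-1}$. The cost of a family of $R$ such paths is the total cost of the inner vertices it visits, each counted once. Let $\Phi$ be the least possible cost.

Put $c_1=1$, $C=c_1+\dots+c_{h-1}$ and $K=4mhC$. For each arc $e=(a,b)$, take a variable $x_e$ with
$$l_e=K^{2a-1},\qquad u_e=K^{2b},\qquad \alpha_e=\frac{b-a}{K^{2b}} .$$
Add one variable fixed at $0$, with coefficient $1$, so that $n=m+1$. Set $\beta=R(h-1)$. For $1\le v<h$, let $n_v$ be the number of arcs with $a>v$, and put $r_v=n_v+R+1$. At least $R$ arcs leave vertex $1$, so $r_v\le n$. Define
$$F_0(x)=\sum_{v=1}^{h-1}c_v\,\frac{y_{r_v}(x)}{K^{2v}} .$$
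After collecting terms of equal rank, $F_0$ is a positive multiple of an OWA operator. We have $\alpha\cdot l\le mh/K^3<\beta$, and the given paths show that $\alpha\cdot u\ge\beta$. This is therefore an instance of (2), and it has polynomial bit length.

**Proposition 3.** *For this instance, $\big|\min_PF_0-\Phi\big|\le\frac14$.*

*Proof.* For a set $S$ of arcs, let $\ell_v(S)$ be the number of its arcs that cross the cut after $v$, meaning $a\le v<b$. Then
$$\sum_{v=1}^{h-1}\ell_v(S)=\sum_{(a,b)\in S}(b-a). \tag{7}$$

Let $S$ be the arc set of an optimal family of paths, so that $\ell_v(S)=R$ for all $v$. Put $x_e=u_e$ on $S$ and $x_e=l_e$ elsewhere. By (7), $\alpha\cdot x\ge\beta$.

If $x_e>K^{2v}$, then either $a>v$, or $e\in S$ and $a\le v<b$. There are only $r_v-1$ such arcs, so $y_{r_v}\le K^{2v}$. If no arc of $S$ enters $v$, the same description holds for the arcs with $x_e>K^{2v-1}$, and then $y_{r_v}\le K^{2v-1}$. Consequently,
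$$\min_PF_0\le\Phi+C/K\le\Phi+\tfrac14<C .$$

Conversely, let $x$ minimize $F_0$ on $P$, and put $S=\{e:x_e\ge u_e/K\}$. Fix $v<h$. The $n_v$ arcs with $a>v$ and the $\ell_v(S)$ arcs of $S$ crossing the cut are distinct, and all of them satisfy
$$x_e\ge K^{2v+1}. \tag{8}$$
If $\ell_v(S)>R$, this gives $F_0(x)\ge K>C$, a contradiction. So $\ell_v(S)\le R$ for every $v$.

The arcs outside $S$ contribute at most $\eta=mh/K=1/(4C)$ to $\alpha\cdot x$. Together with (7), the equation $\alpha\cdot x=\beta$ yields
$$\sum_{v=1}^{h-1}\big(R-\ell_v(S)\big)+\sum_{e=(a,b)\in S}(b-a)\Big(1-\frac{x_e}{u_e}\Big)\le\eta<1 .$$
All terms are nonnegative, and those of the first sum are integers. Hence $\ell_v(S)=R$ for all $v$, and $x_e\ge(1-\eta)u_e$ for all $e\in S$.

It follows that $R$ arcs of $S$ leave vertex $1$. At an inner vertex $v$, the out-degree minus the in-degree in $S$ is $\ell_v(S)-\ell_{v-1}(S)=0$. The graph is acyclic, so $S$ splits into $R$ arc-disjoint paths from $1$ to $h$.

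If these paths visit an inner vertex $v$, an arc of $S$ entering $v$ has $x_e\ge(1-\eta)K^{2v}$. This arc is different from the $r_v-1$ arcs in (8), so $y_{r_v}\ge(1-\eta)K^{2v}$. Summing over the visited vertices gives $F_0(x)\ge(1-\eta)\Phi\ge\Phi-\frac14$. ∎

Next we recall Label Cover. An instance consists of a bipartite multigraph with sides $X,Y$, with $\mu$ edges and no isolated vertices, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\varphi:X\cup Y\to\Sigma$ satisfies the edge $e=ab$, where $a\in X$, if $\pi_e(\varphi(a))=\varphi(b)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling, and its size is $N=\mu|\Sigma|$. The PCP theorem [1] and the parallel repetition theorem [14] give the following.

- **(LC1)** For every fixed $\gamma\in(0,1)$, it is NP-hard to distinguish value $1$ from value at most $\gamma$.
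- **(LC2)** For every fixed $\delta\in(0,1)$, no polynomial algorithm distinguishes value $1$ from value at most $2^{-(\log N)^{1-\delta}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

The next proposition adapts the reduction of [5, Sect. 3.2] to vertex costs. We include the proof for completeness.

**Proposition 4.** *From a Label Cover instance one can construct in polynomial time a path problem as above, with at most $5N$ arcs, such that:*

*(i) if the value is $1$, then $\Phi\le4\mu$;*

*(ii) if $\Phi\le\rho\mu$, where $\rho\ge1$, then the value is at least $1/(16\rho^3)$.*

*Proof.* The vertices are, in this order, a source, $X$, $X\times\Sigma$, $Y\times\Sigma$, $Y$ and a sink. For $a\in X$, put $\deg a$ parallel arcs from the source to $a$, and as many from $a$ to each $(a,\sigma)$. For $b\in Y$, put $\deg b$ parallel arcs from each $(b,\sigma)$ to $b$, and as many from $b$ to the sink. For each edge $e=ab$ and each $\sigma$, put one arc from $(a,\sigma)$ to $(b,\pi_e(\sigma))$. The vertices of $X\cup Y$ cost $1$, and $(v,\sigma)$ costs $\deg v$. Let $R=\mu$.

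Choosing any one label $\sigma$ for each edge gives $R$ arc-disjoint paths. If we choose the labels from a labeling that satisfies every edge, the cost is $|X|+|Y|+2\mu\le4\mu$. This proves (i).

For (ii), take a family of cost at most $\rho\mu$, and let $\Lambda_v$ be the set of labels $\sigma$ for which it visits $(v,\sigma)$. Then $\sum_v|\Lambda_v|\deg v\le\rho\mu$. Call $v$ heavy if $|\Lambda_v|>2\rho$. The heavy vertices have total degree at most $\mu/2$, and at most $\deg v$ paths pass through $v$. So at least $\mu/2$ paths avoid all heavy vertices.

Each of these paths uses an arc belonging to an edge with no heavy end, and such an edge serves at most $2\rho$ paths. Thus at least $\mu/(4\rho)$ edges $e=ab$ have no heavy end and have some $\sigma\in\Lambda_a$ with $\pi_e(\sigma)\in\Lambda_b$. Label each $v$ independently and uniformly from $\Lambda_v$, or arbitrarily if $\Lambda_v$ is empty. Each of these edges is then satisfied with probability at least $1/(4\rho^2)$, which proves (ii). ∎

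**Theorem 4.** *It is NP-hard to approximate problem (2) within any constant factor. For every fixed $\delta\in(0,1)$, problem (2) has no polynomial algorithm with approximation factor $2^{(\log n)^{1-\delta}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

*Proof.* Propositions 3 and 4 turn a Label Cover instance into an instance of (2) with $n\le5N+1$. Suppose that an algorithm with factor $\theta\ge1$ returns $x$.

If the value is $1$, then $F_0(x)\le\theta(4\mu+\frac14)$. Conversely, this inequality implies $\Phi\le5\theta\mu$, so the value is at least $1/(2000\,\theta^3)$. For constant $\theta$, we apply (LC1). For $\theta=2^{(\log(5N+1))^{1-\delta}}$, we have $2000\,\theta^3<2^{(\log N)^{1-\delta/2}}$ when $N$ is large, and we apply (LC2) with $\delta/2$. ∎

The construction uses weights of very different magnitudes. The following result shows that this cannot be avoided, and also that the minimum can always be approximated within a linear factor.

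**Theorem 5.** *Let $\omega$ be the first nonzero weight. Problem (2) can be approximated:*

*(i) within $2n$ in polynomial time;*

*(ii) within $1+\varepsilon$, for $0<\varepsilon\le1$, in time $(2/(\varepsilon\omega))^{O(1/\varepsilon)}$ times a polynomial.*

*Proof.* Let $y^*$ be a sorted minimizer and let $\mathrm{OPT}$ be its value. By trying $0$ and polynomially many powers of $2$, we may assume that we know $V$ with $\mathrm{OPT}\le V\le2\,\mathrm{OPT}$. Given a nonincreasing $b\ge y^*$, Lemma 1(ii) leads to a point $x\in P$ with $F(x)\le\sum_k w_kb_k$, where $0\cdot\infty=0$.

For (i), take $b_k=\min\{V/w_j:j\le k,\ w_j>0\}$, with $\min\emptyset=\infty$. Then $b\ge y^*$ and $\sum_k w_kb_k\le nV$. This also settles (ii) when $V=0$.

For (ii), put $b_k=\infty$ whenever $W(k)=0$. Group the other ranks according to $\lfloor\log_{1+\varepsilon}(W(k)/\omega)\rfloor$. Try all nonincreasing ways of assigning to the groups one of the levels $\varepsilon V(1+\varepsilon)^j$, $j\ge0$, up to the first level that reaches $V/\omega$. The numbers of groups and of levels are both $O(\varepsilon^{-1}\log(2/(\varepsilon\omega)))$, which gives the stated time.

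For $W(k)>0$, let $b'_k$ be the entry of $y^*$ at the first rank in the group of $k$. Then $y_k^*\le b'_k\le V/\omega$. Within a group, $W$ grows by a factor of at most $1+\varepsilon$, so (4) gives $\sum_k w_kb'_k\le(1+\varepsilon)\mathrm{OPT}$. Rounding $b'$ up to the levels produces one of the vectors $b$ that we tried, and
$$\sum_k w_kb_k\le(1+\varepsilon)^2\mathrm{OPT}+\varepsilon V\le(1+5\varepsilon)\mathrm{OPT}.$$
It remains to replace $\varepsilon$ by $\varepsilon/5$. ∎

## 5 An Example for the Maximum and the Minimum

**Example 1.** Let $F(x_1,x_2,x_3)=y_2$ be the median. Consider
$$x_1+2x_2+3x_3=\beta,\qquad 0\le x_1\le1,\quad 0\le x_2\le100,\quad 0\le x_3\le50,$$
where $204\le\beta\le250$.

A median $t>1$ requires $x_2,x_3\ge t$. So the maximum is $\beta/5$, attained at $(0,\beta/5,\beta/5)$. The variable with the smallest coefficient receives the smallest value, contrary to the ordering behind Theorem 1.

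For the minimum, let $t$ be the median of a feasible point. If $x_3\le t$, then $3t\ge\beta-201$. Otherwise $x_2\le t$, which gives the stronger bound $2t\ge\beta-151$. So the minimum is $(\beta-201)/3$, attained at $(1,100,(\beta-201)/3)$. Here the largest value goes to a variable that does not have the largest coefficient.

When $\beta$ grows from $204$ to $210$, the maximum grows by less than 3%, while the minimum triples. This illustrates the source of the asymmetry. In the maximum problem, a small excess in the constraint can be removed by the scaling (6). In the minimum problem, the upper bounds can prevent the opposite correction.

## 6 Conclusions

With individual bounds, the single-constraint minimum can be obtained exactly from a maximum problem of the same type, but both problems are strongly NP-hard. The maximum has an efficient approximation scheme for all nonnegative weights. The minimum has an approximation scheme when the first nonzero weight is at least inverse polynomial in $n$, and in general it is hard to approximate within every constant.

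The best approximation factor for the minimum remains undetermined between the bounds of Theorems 4 and 5. Our hardness proofs use both lower and upper bounds, so they do not settle the case $l=0$. It would also be useful to know whether the exponent $1/\varepsilon^2$ in Theorem 2 can be reduced.
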